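# On the Universality and Undecidability of Heterogeneous Learning in Zero-sum Stochastic Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-timescale fictitious play converges in two-player zero-sum stochastic games if the players' step sizes agree closely enough relative to the discount factor. We show that this condition cannot be improved to an exact criterion that an algorithm can check. Fix any rational limiting ratio $d\in(0,1)$ between the players' $Q$-function step sizes, let these step sizes be $o(1/c)$ in the visit count $c$, and fix a rational discount factor close enough to one. Then the $Q$-function estimates in irreducible games can emulate any rational piecewise-linear differential equation on a bounded region. Moreover, it is undecidable whether they converge to equilibrium for all initial beliefs and all such step sizes, even in games with 26 states where one player has at most two actions per state.

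## 1. Introduction

Agents that learn independently have no reason to choose the same learning rates, so it matters which guarantees survive a mismatch. Two-player zero-sum stochastic games (Shapley, 1953) are the basic test case.

Leslie et al. (2020) proved convergence of best-response dynamics in these games when the players share an estimate of the continuation payoff. Sayin et al. (2022) removed the shared estimate. Their two-timescale fictitious play converges for every discount factor $\gamma$ when the step sizes are common. Sayin and Cetiner (2022) allowed player-dependent step sizes and proved convergence when $\gamma<d_\alpha d_\beta$, where $d_\alpha,d_\beta\le1$ are the limiting step-size ratios at the two timescales. Arslantas et al. (2023) treated a wider family of heterogeneous dynamics, again under an upper bound on $\gamma$. These bounds ignore the payoffs and transitions, and one might hope to sharpen them into an exact, game-dependent criterion.

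In zero-sum matrix games, fictitious play can be slow (Abernethy et al., 2026) and need not settle at one equilibrium (Moon, 2026), but its value estimates converge. Arbitrarily complicated behavior is known for other dynamics, without the zero-sum restriction. In the spirit of Smale (1976), Andrade et al. (2021) approximated arbitrary flows by replicator dynamics. Andrade et al. (2022) then showed that reachability from a specified initial point is undecidable for that continuous-time system.

In this paper, we show that an arbitrarily small mismatch brings this complexity into zero-sum learning. We assume that the discount factor is close enough to one and that the $Q$-function step sizes are $o(1/c)$ in the visit count. For any rational piecewise-linear vector field, we construct an irreducible game in which almost every run either converges to equilibrium or asymptotically follows that field. Each attractor of the field can be realized from an open set of initial beliefs once the step sizes are small enough. We deduce that convergence is undecidable.

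These results concern the discrete-time, asynchronous dynamics with arbitrary tie-breaking. The undecidable property is the one that convergence theorems assert, namely convergence from *all* initial beliefs. The mismatch is essential, since with common step sizes the $Q$-function estimates converge in every game we construct.

Section 2 describes the dynamics and Section 3 states the results. Sections 4 and 5 prove them, Section 6 gives an example, and Section 7 concludes. Appendices A–G prove the technical lemmas.

## 2. Independent Learning in Zero-sum Stochastic Games

A game has a finite state set $S$, finite action sets that may depend on the state, stage payoffs $r^1=-r^2$, a transition kernel $p$, and a discount factor $\gamma\in(0,1)$. Player 1 chooses rows and player 2 chooses columns. Our games are *irreducible*: whatever the players do, every state is reached from every state in two stages with positive probability. Throughout, $\|\cdot\|$ is the maximum norm.

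Let $\mathrm{val}^i$ denote player $i$'s minimax value of a matrix. The equilibrium $Q$-function is the unique solution (Shapley, 1953) of

$$Q_*^i(s,a)=r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)\,\mathrm{val}^i(Q^i_*(s')).\tag{1}$$

At stage $k$, player $i$ holds a belief $\pi_k^{-i}$ about her opponent's strategy and an estimate $Q_k^i$. Her value estimate is

$$v_k^i(s)=\max_{a^i}\mathbb E_{a^{-i}\sim\pi_k^{-i}(s)}\{Q_k^i(s,a)\}.$$

At the current state $s=s_k$ she plays a maximizing action, breaking ties by any non-anticipating rule. With $c=c_k(s)$ the number of earlier visits to $s$, she then updates

$$\begin{aligned}
\pi_{k+1}^{-i}(s)&=\pi_k^{-i}(s)+\alpha_c^i\big(a_k^{-i}-\pi_k^{-i}(s)\big),\\
Q_{k+1}^i(s,a)&=Q_k^i(s,a)+\beta_c^i\Big(r^i(s,a)+\gamma\sum_{s'}p(s'|s,a)v_k^i(s')-Q_k^i(s,a)\Big)\quad\forall a.
\end{aligned}\tag{2}$$

Beliefs at other states do not change. This is the dynamics of Sayin and Cetiner (2022).

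A run *converges* if $Q_k^i\to Q_*^i$ for both players. Since $Q_*^1+Q_*^2=0$, a run cannot converge if $\|Q_k^1+Q_k^2\|$ stays bounded away from zero.

## 3. Universality and Undecidability Results

**Assumption 1 (Step Sizes).** The step sizes lie in $(0,1)$ and satisfy:

- (a) $\alpha_c^i\to0$, $\beta_c^i/\alpha_c^i\to0$, and $\sum_c\beta_c^i=\infty$.
- (b) $\alpha_c^1/\alpha_c^2$ has a limit in $(0,\infty)$, and $\beta_c^1/\beta_c^2\to d\in(0,1)$.
- (c) $c\beta_c^i\to0$.

Parts (a) and (b) are the conditions of Sayin and Cetiner (2022) with $d_\beta=d$, and they allow $\alpha^1=\alpha^2$. Part (c) is an added restriction. It follows from (a) when strategy beliefs are empirical averages, as in classical fictitious play. For example, it allows $\beta_c^i$ of order $1/(c\log c)$ but not of order $1/c$.

*Shifting by $c_0$* means discarding the first $c_0$ terms of all four sequences. Shifts preserve Assumption 1. The *time* of stage $k$ is $t_k=\sum_{c<k}\beta^2_{c_0+c}$, with $c_0=0$ when there is no shift.

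A function is *piecewise linear* (PL) if it is given by an expression built from rational affine functions using sums, rational multiples, maxima and minima. A *region* $K$ is a nonempty finite union of compact rational boxes, and $K^\varrho$ is its closed $\varrho$-neighborhood. A *$\delta$-solution* of a vector field $f$ is a locally Lipschitz curve with $\|\dot\xi-f(\xi)\|\le\delta$ almost everywhere. A point is *trapped in $K$* if, for some $\delta>0$, all $\delta$-solutions starting there remain in $K$.

**Theorem 1 (Universality).** *For every rational $d\in(0,1)$ there is $\gamma_d<1$ such that the following holds for every rational $\gamma\in(\gamma_d,1)$. From a PL field $f$ on $\mathbb R^n$, a region $K$ and a rational $\varrho>0$, one can compute an irreducible zero-sum game with discount factor $\gamma$, an affine map $\Phi$, and a number $\omega>0$. The game has rational data and $2n+6$ states, and player 2 has at most two actions per state. Under Assumption 1:*

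*(i) For all initial beliefs, almost surely, either the run converges or there is a Lipschitz curve $\xi$ with*

$$\Phi(Q_k^1)-\xi(\omega t_k)\to0,\qquad \dot\xi(t)-f(\xi(t))\to0,\qquad \xi(t)\in K^\varrho\ \text{ for all large }t.$$

*(ii) Let $\xi_0$ be trapped in $K$ and let $\delta>0$. For a nonempty open set of initial beliefs and all large enough shifts, with probability at least $1-\delta$ there is a $\delta$-solution $\xi$ starting at $\xi_0$ such that*

$$\|\Phi(Q_k^1)-\xi(\omega t_k)\|\le\delta\quad\text{and}\quad\|Q_k^1+Q_k^2\|\ge2\qquad\text{for all }k.$$

Every point of a compact asymptotically stable set in the interior of $K$ is trapped. Thus (ii) applies to every attractor of a PL field, periodic or chaotic. Part (i) says that the construction has no other way to fail: if no solution of $f$ stays in $K^\varrho$, then learning converges from everywhere.

The explicit $\gamma_d$ below satisfies

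$$1-\gamma_d=\Theta\!\left(\frac{1-d}{\log^2(1/(1-d))}\right)\quad\text{as }d\to1.\tag{3}$$

With $d_\alpha=1$, Sayin and Cetiner guarantee convergence whenever $1-\gamma>1-d$. Universal behavior therefore sets in within a squared-logarithmic factor of their bound on $1-\gamma$.

For fixed $d$, call a game *convergent* if runs converge almost surely for all initial beliefs, all tie-breaking rules and all step sizes satisfying Assumption 1. Call it *robustly non-convergent* if, for all such step sizes and tie-breaking rules, an open set of initial beliefs and all large enough shifts give $\inf_k\|Q_k^1+Q_k^2\|\ge2$ with probability at least $0.99$.

**Theorem 2 (Undecidability).** *Fix rational $d\in(0,1)$ and $\gamma\in(\gamma_d,1)$. No algorithm that halts on every input accepts all convergent games and rejects all robustly non-convergent games. This holds for irreducible games with rational data, discount factor $\gamma$, 26 states, and at most two actions per state for player 2.*

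**Corollary 1 (No Exact Criterion).** *For these $d$ and $\gamma$, every decidable condition that is sufficient for a game to be convergent is violated by some convergent game.*

## 4. Proof of the Universality Result – Theorem 1

The game has three parts. A *pump* uses the mismatch to keep the sum of the players' value estimates positive. A *battery* converts this fluctuating surplus into a state that is valuable to player 2 and worth exactly zero to player 1. *Gates* use the battery to make player 1's values equal prescribed PL functions. One gate also stops the pump when the emulated trajectory moves away from $K$.

**Constants.** The following depend only on $d$:

$$T_0=\Big\lceil \tfrac1d\log\tfrac{25}{1-d}\Big\rceil,\qquad E_0=\frac{25T_0+72}{d},\qquad\theta=1-\frac{1-d}{E_0^2},\qquad C=\frac{12}{1-\theta},$$

$$\lambda=1-\frac1{4C+8},\qquad M=\frac C{1-\lambda},\qquad b=\frac1{5M},\qquad\kappa_0=\frac15,\qquad\eta=\frac{b\kappa_0}2.$$

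Set $\gamma_d=\lambda$, which gives (3). Let $T$ be the integer in Lemma 5 below, which also depends only on $d$. Put $\kappa_1=\dots=\kappa_n=\kappa:=3^{-T-1}\kappa_0$.

**Gate functions.** Write $[x]_a$ for $x$ clipped to $[-a,a]$. After rescaling, assume $K^\varrho\subset[-1,1]^n$. Choose a rational $\omega>0$ with $\omega\|f\|\le\min\{d,\varrho/(4T)\}$ on $K^\varrho$. Identify $\chi\in\mathbb R^n$ with $\xi\in\mathbb R^n$ through $\chi_j=\kappa(4+\xi_j)/8$, and define

$$F_0(\chi)=\kappa_0\max\Big\{\frac14,\ \frac34-\frac{\mathrm{dist}(\xi,K)}\varrho\Big\},\qquad F_j(\chi)=\frac\kappa8\Big(4+\big[\xi_j+\tfrac\omega d f_j(\xi)\big]_2\Big)\quad(1\le j\le n).\tag{4}$$

Each $F_j$ is PL with values in $[\kappa_j/4,3\kappa_j/4]$. By induction on its expression, we can write $F_j=F_j^+-F_j^-$, where $F_j^+$ is a maximum of finitely many affine functions $\phi$ and $F_j^-$ is a maximum of finitely many affine functions $\psi$. Adding one linear function to all of them makes their linear coefficients nonnegative. Choose a rational $\epsilon\in(0,1/4]$ such that all $2\epsilon|\phi|$ and $2\epsilon|\psi|$ are at most $\kappa/8$ on $[-M,M]^n$.

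**The game.** The states are $\mathsf P,\mathsf D,\mathsf B,\mathsf G_0,\dots,\mathsf G_n,\mathsf N_1,\dots,\mathsf N_n,\mathsf O,\mathsf H$. At $\mathsf H$ there is one action profile, the payoff is zero, and the next state is uniform. At every other state we describe a profile by a formal sum $r+\sum_{s'}W(s')\,s'$, with nonnegative weights of total at most $\lambda$. This means that player 1 receives $r$ and

$$\gamma\,p(\cdot|s,a)=W+\Big(\lambda-\sum_{s'}W(s')\Big)\mathbf 1_{\mathsf O}+(\gamma-\lambda)\mathbf 1_{\mathsf H}.$$

The states $\mathsf O$, $\mathsf D$ and $\mathsf N_j$ each have one profile, given by $0$, $\theta\mathsf P$ and $\frac12\mathsf G_j$ respectively. The pump state and the battery are

$$\mathsf P:\begin{pmatrix}12+\theta\mathsf D&-\eta+b\mathsf G_0\\1&-12+\theta\mathsf P\\1&0\end{pmatrix},\qquad
\mathsf B:\begin{pmatrix}\lambda\mathsf B&0\\1+\frac12\mathsf D&-C+\frac12\mathsf D\end{pmatrix}.$$

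The gate $\mathsf G_j$ has one row for each $\phi$ and each $\psi$ belonging to $F_j$:

$$\begin{aligned}
\phi\text{-row}:&\quad\Big(\ \epsilon\phi+(1-\epsilon)\kappa_j+\tfrac12\mathsf B,\qquad \epsilon\phi\ \Big),\\
\psi\text{-row}:&\quad\Big(\ \tfrac\epsilon{1-\epsilon}\psi+\kappa_j,\qquad \tfrac\epsilon{1-\epsilon}\psi+\tfrac12\mathsf B\ \Big).
\end{aligned}$$

Here $\phi$ and $\psi$ are evaluated formally at $(\mathsf G_1,\dots,\mathsf G_n)$. By the choice of $\epsilon$, the weights on gates total less than $1/4$.

**Filters.** Let $\hat v_k^i(s)=v_k^i(s)-v_k^i(\mathsf O)$ and $\hat Q_k^i(s,a)=Q_k^i(s,a)-v_k^i(\mathsf O)$. For $s,s'\ne\mathsf H$, the *filter of $s'$ at $s$* is an auxiliary sequence that moves toward $\hat v_k^i(s')$ at each visit to $s$, with the step size used for $Q^i(s)$. Place its value after $c$ updates at time $t_c$, and interpolate linearly to get $w^i_{s,s'}(t)$.

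For part (i), all filters start at zero. For part (ii), the pairs $(w^1_{s,s'},w^2_{s,s'})$ start as follows:

| Target $s'$ | $\mathsf P,\mathsf D$ | $\mathsf B$ | $\mathsf G_0$ | $\mathsf G_j$, $j\ge1$ | others |
|---|---|---|---|---|---|
| Initial pair | $(0,E_0)$ | $(0,\frac12)$ | $(\frac34\kappa_0,0)$ | $(\chi_j(\xi_0),0)$ | $(0,0)$ |

The *prepared beliefs* are $Q_0^i(s,a)=r^i(s,a)+\sum_{s'}W(s')w^i_{s,s'}(0)$ and $Q_0^i(\mathsf H)=0$. The prepared strategy beliefs are the pure profile $(1,1)$ at $\mathsf P$ and a Nash equilibrium of $Q_0(s)$ elsewhere.

**Two settings.** Given any history, each state occurs two stages later with probability at least some constant $4\nu>0$. Hence $\Pr(c_k(s)<\nu k)$ decays exponentially in $k$, uniformly over the players' behavior. We argue along sample paths in two settings.

- In the *late setting*, we fix a path with $c_k(s)\ge\nu k$ for all $s$ and all large $k$. Almost every path qualifies. An $o(1)$ term vanishes as time grows.
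- In the *prepared setting*, we fix a sequence of paths whose shifts $c_0$ tend to infinity and whose initial beliefs tend to the prepared ones. We require $c_0+c_k(s)\ge\nu k$ for all $k$ and $s$, an event whose probability tends to one uniformly. An $o(1)$ term vanishes along the sequence, uniformly in time.

All conclusions are asserted for late enough times, or far enough along the sequence. Lemmas 1–3 hold in both settings. The first describes the slow dynamics and is proved in Appendix A. Put $d_1=d$ and $d_2=1$.

**Lemma 1 (Slow Dynamics).** *The filters are uniformly Lipschitz, and*

$$\hat Q_k^i(s,a)=r^i(s,a)+\sum_{s'}W(s')\,w^i_{s,s'}(t_k)+o(1).\tag{5}$$

*For almost every $t$ there is a stage $k$ with $t_k=t+o(1)$ such that*

$$\dot w^i_{s,s'}(t)=d_i\big(\hat v_k^i(s')-w^i_{s,s'}(t)\big)+o(1).\tag{6}$$

*Up to $o(1)$, all filters and their inputs lie in $[-M,M]$. Up to $o(1)$, the filters of $\mathsf P$ and $\mathsf D$ lie in $[0,C]$ for player 1 and in $[-1/4,C]$ for player 2.*

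Moving an endpoint of a time interval by $o(1)$ changes filters by $o(1)$, so we ignore such moves. Equation (6) also gives an *agreement property*. If an input is within $o(1)$ of a Lipschitz function of time, then the difference $e$ of two of its filters satisfies $\dot e=-d_ie+o(1)$. Thus the two filters agree up to $o(1)$.

The next lemma is proved in Appendix B. In its part (b), player 1's value does not depend on the battery level. This is why the pump's oscillation causes no error in the emulation.

**Lemma 2 (Battery and Gates).** *Let $z=w^2_{\mathsf B,\mathsf B}$ and $Y=\frac12w^2_{\mathsf B,\mathsf D}$. Then $z\ge-o(1)$ and*

$$\hat v^1(\mathsf B)=o(1),\qquad\hat v^2(\mathsf B)=\frac{\lambda z(C+Y)}{\lambda z+C+1}+o(1).\tag{7}$$

*Evaluate $F_j$ at player 1's filters of $\mathsf G_1,\dots,\mathsf G_n$ at $\mathsf G_j$. Then:*

*(a) $\hat v^1(\mathsf G_j)\le F_j+o(1)$ at all times.*

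*(b) $\hat v^1(\mathsf G_j)=F_j+o(1)$ whenever $z\ge2\kappa_j$.*

*(c) Whenever $z\le\kappa_j$, column 2 is strictly dominant at $\mathsf G_j$, player 1 assigns it probability $1-o(1)$, and $\hat v^1(\mathsf G_j)\le\kappa_j/8+o(1)$.*

We turn to the pump. Write $x_{\mathsf P},x_{\mathsf D},x_0$ for player 1's filters of $\mathsf P,\mathsf D,\mathsf G_0$ at $\mathsf P$, and $y_{\mathsf P},y_{\mathsf D},y_0$ for player 2's.

Say that player 1 *insists* if she plays row 1, and that player 2 insists if she plays column 2. *Mode $j$* is played when only player $j$ insists. The other player's gain from accepting mode $j$ is, up to $o(1)$, the *margin*

$$m_1=\theta y_{\mathsf D}-12-\eta-by_0,\qquad m_2=(\theta x_{\mathsf P}-12)_++\eta-bx_0.$$

Appendix C proves the following description of switches between modes.

**Lemma 3 (Hysteresis).** *Fix $\delta>0$, and let $m_j\ge\delta$ on a time interval $I$.*

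*(a) Once mode $j$ is played in $I$, it is played at every later visit to $\mathsf P$ in $I$.*

*(b) Suppose mode $j$ is never played in $I$. Except within $o(1)$ of the ends of $I$, we have $m_{3-j}\ge-o(1)$ and*

$$\begin{aligned}\hat v^1(\mathsf P)&\le\max\{1,\theta x_{\mathsf P}-12\}+o(1)&&\text{if }j=1,\\ \hat v^2(\mathsf P)&\le\max\{-1,\theta y_{\mathsf D}-12\}+o(1)&&\text{if }j=2.\end{aligned}$$

While $\mathsf G_0$ has a high value, the players take turns paying each other, and each stops when her margin runs out. Only mode 1 passes through the delay state $\mathsf D$. Because the rates differ, this asymmetry adds surplus at every switch. The effect resembles the ratchet in Parrondo's paradox (Harmer and Abbott, 1999). When $\mathsf G_0$ has a low value, player 1 ends her payments with row 3 instead of row 1, and the cycle stops. Appendices D and E prove these two statements.

**Lemma 4 (Pumping).** *In the prepared setting, suppose $x_0=\frac34\kappa_0+o(1)$ on $[0,t^*)$, where $t^*\le\infty$. Then $w^2_{\mathsf D,\mathsf P}\ge5$ on $[0,t^*)$.*

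**Lemma 5 (Shutdown).** *There is an integer $T$, depending only on $d$, with the following property in the late setting. If $\hat v^1(\mathsf G_0)\le\kappa_0/3$ throughout arbitrarily late intervals of length $T$, then the run converges.*

We can now prove the theorem. Put $\chi_j=w^1_{\mathsf N_j,\mathsf G_j}$, and let $\xi$ be the corresponding curve. By (5), $\chi_j(t_k)=2\hat Q_k^1(\mathsf N_j)+o(1)$. Since $\mathsf O$ has only one profile, $\hat Q^1$ is linear in $Q^1$. Hence $\xi(t_k)=\Phi(Q_k^1)+o(1)$ for an affine map $\Phi$.

Suppose $z\ge2\kappa$ at all late times or, in the prepared setting, on an initial interval. Lemma 2(b) and the agreement property show that all of player 1's filters of $\mathsf G_j$ equal $\chi_j+o(1)$ there. Then (4) and (6) give

$$\dot\xi=\omega f(\xi)+o(1)\qquad\text{while }\xi\in K^\varrho.\tag{8}$$

*Part (i).* Consider a non-convergent path in the late setting. By Lemma 5, every late interval of length $T$ contains a time at which $\hat v^1(\mathsf G_0)>\kappa_0/3$. At such a time, $z>\kappa_0$ by Lemma 2(c). Since $\dot z\ge-z-o(1)$, we obtain $z\ge\kappa_0e^{-T}-o(1)\ge2\kappa$ at all late times. So (8) applies.

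At the same recurring times, Lemma 2(a) gives $F_0(\chi)\ge\kappa_0/3-o(1)$, and hence $\mathrm{dist}(\xi,K)<\varrho/2$. By (8), $\xi$ moves at most $\varrho/4+o(1)$ before the next such time. It therefore stays in $K^\varrho$. Rescaling time by $\omega$ proves (i).

*Part (ii).* In the prepared setting, let $t^*$ be the first time at which $z=2\kappa_0=2/5$ or $\mathrm{dist}(\xi,K)=\varrho$. Before $t^*$, equation (8) holds, so $\xi$ remains in $K$ because $\xi_0$ is trapped.

Lemma 2(b) now gives $x_0=\frac34\kappa_0+o(1)$. By Lemma 4, $\hat v^2(\mathsf D)\ge4.9$, and so $Y\ge2$. For $z\in[2/5,1/2]$, equation (7) and the identity $\lambda(C+2)=C+7/4$ yield

$$\dot z\ge z\Big(\frac{C+7/4}{C+3/2}-1\Big)-o(1)>0.$$

Neither stopping condition can occur, so $t^*=\infty$. Moreover, $\hat Q_k^1(\mathsf D)+\hat Q_k^2(\mathsf D)\ge4$ at all stages, which forces $\|Q_k^1+Q_k^2\|\ge2$.

These conclusions hold far enough along every sequence in the prepared setting. They therefore hold, on the visit-count event, for a neighborhood of the prepared beliefs and all large enough shifts. This proves (ii). ∎

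## 5. Proof of the Undecidability Result – Theorem 2

A *stack machine* has finitely many instructions and finitely many stacks, each holding an infinite sequence of bits. An instruction either pushes a given bit and jumps, pops a bit and branches on it, or halts.

The machine is *mortal* if it halts from every instruction and all stack contents. It is *cyclic* if the run from some instruction returns to that instruction, never pops the initial contents, and leaves at least one new bit on every stack.

The following lemmas are proved in Appendices F and G. The first adapts the recursive-call idea of Hooper (1966); see also Kari and Ollinger (2008). The second uses a clocked simulation in the style of Branicky (1995). Reducing mortality to global properties of PL systems is an approach due to Blondel et al. (2001).

**Lemma 6.** *From a Turing machine $\mathcal M$ one can compute a machine with six stacks that is mortal if $\mathcal M$ rejects the empty input and cyclic if $\mathcal M$ accepts it.*

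**Lemma 7.** *From a machine with six stacks one can compute a PL field $f$ on $\mathbb R^{10}$ and a region $K$ with the following properties. If the machine is mortal, no solution of $f$ remains in $K^{1/4}$ forever. If it is cyclic, some point is trapped in $K$.*

Apply both lemmas and then Theorem 1 with $\varrho=1/4$. This gives a game with 26 states. If $\mathcal M$ accepts, the game is robustly non-convergent by part (ii).

Suppose $\mathcal M$ rejects. If the second alternative of part (i) occurred, the Arzelà–Ascoli theorem would give time translates of $\xi$ converging to a solution of $f$ that remains in $K^{1/4}$. There is no such solution, so the game is convergent.

An algorithm as in Theorem 2 would thus separate accepting from rejecting Turing machines. This is impossible: by the recursion theorem, some machine runs the separator on its own description and does the opposite. ∎

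## 6. Illustrative Example

Take $d=0.95$, the ratio in the numerical example of Sayin and Cetiner (2022). Then $T_0=7$, $E_0=260$ and $1-\gamma_d\approx1.5\cdot10^{-8}$. We have not optimized these constants.

Let $n=1$, $K=[-\frac12,\frac12]$, $\varrho=\frac12$ and $f(\xi)=a-\xi$. For rational $\gamma\in(\gamma_d,1)$, Theorem 1 gives a game with eight states. If $a=0$, the origin is trapped and the game is robustly non-convergent. If $a=2$, every solution leaves $[-1,1]$ and the game is convergent. Both games have the same pump and battery, and both violate $\gamma<d_\alpha d_\beta$.

## 7. Conclusion

For every rational ratio $d<1$, with $Q$-function step sizes $o(1/c)$ and sufficiently patient players, two-timescale fictitious play in zero-sum stochastic games can emulate arbitrary PL dynamics. In this regime, no decidable condition on the game characterizes convergence.

We have not addressed discount factors between $d_\alpha d_\beta$ and $\gamma_d$. Our non-convergence statement also needs a shift of the step sizes that depends on the game. Finally, Assumption 1(c) is used only to align the states' clocks in (9) below. Whether convergence remains undecidable for polynomial step sizes is open.

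## Appendix A. Proof of Lemma 1

The iterates are bounded by $\max\{\|Q_0\|,\|r\|/(1-\gamma)\}$, so the filters are uniformly Lipschitz. In both settings,

$$0\le t_k-t_{c_k(s)}\le\nu^{-1}\sup\{l\beta_l^2:\ l\ge c_0+c_k(s)\}=o(1).\tag{9}$$

Between consecutive interpolation points, a filter's slope is $\beta^i/\beta^2$ times its input minus its current discrete value. With (9), this proves (6). It also shows that the discrete value at stage $k$ is $w(t_k)+o(1)$, and that consecutive visits to a state are $o(1)$ apart in time.

Subtract from $Q_k^i(s,a)$ the payoff $r^i(s,a)$ and the $W$-weighted discrete filters. By (2), the remainder follows the filter recursion at $s$ with input

$$\lambda v_k^i(\mathsf O)+(\gamma-\lambda)v_k^i(\mathsf H).$$

This input does not depend on $(s,a)$. It is within $o(1)$ of a Lipschitz function of time, by (9) and because $\mathsf O$ and $\mathsf H$ have one profile each. All remainders therefore agree up to $o(1)$. The remainder at $\mathsf O$ is $v_k^i(\mathsf O)$, which proves (5).

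For the bounds we use a *contraction argument*, similar to that of Tsitsiklis (1994). Let $m$ be the largest absolute value in a group of filters. Suppose their inputs have absolute value at most $a+\rho m+o(1)$, with $\rho<1$. Differentiating the maximum in (6) shows that $(m-a/(1-\rho))_+$ decays exponentially, up to $o(1)$. The same applies to deviations of filters from constants.

Taking all filters with $(a,\rho)=(C,\lambda)$ gives the bound $M$. In particular, $|\hat Q^i(\mathsf P,(1,2))|\le1/4$. Taking the filters of $\mathsf P$ and $\mathsf D$ with $(a,\rho)=(12,\theta)$ gives the bound $C$.

Row 3 guarantees $\hat v^1(\mathsf P)\ge-o(1)$. Column 2 guarantees $\hat v^2(\mathsf P)\ge\min\{-1/4,\,12+\theta y_{\mathsf P}\}-o(1)$. By (6), these give the lower bounds first for the filters of $\mathsf P$ and then for those of $\mathsf D$. The prepared filters satisfy all these bounds initially. ∎

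## Appendix B. Proof of Lemma 2

The *fast length* of a block of visits to one state is the sum of the step sizes $\alpha^2$ used in it. By Assumption 1(a) and (9), a block of bounded fast length takes time $o(1)$ and changes $Q(s)$ by $o(1)$.

Call a bimatrix game $G$ *competitive* if, for some $\mu>0$, $G^1+\mu G^2$ is a function of the row plus a function of the column. Such a game has the best responses of a zero-sum game $Z$.

**Claim.** Let $s$ be the battery or a gate. If $(\hat Q_k(s),\pi_k(s))\to(G,\pi)$ along a subsequence in either setting and $G$ is competitive, then $\pi$ is a Nash equilibrium of $G$.

To prove this, interpolate the earlier beliefs at $s$ in fast length and look backward from stage $k$. By Arzelà–Ascoli and upper semicontinuity of best responses, as in Benaïm et al. (2005), a subsequence converges to a solution of

$$\dot\pi^1\in\mathrm{BR}^1(\pi^2)-\pi^1,\qquad\dot\pi^2\in\varsigma\big(\mathrm{BR}^2(\pi^1)-\pi^2\big),\qquad\varsigma=\lim\alpha^1_c/\alpha^2_c.$$

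This solution ends at $\pi$. It either has an infinite past or starts at the prepared equilibrium of $G$.

Let $e^i\ge0$ be player $i$'s best-response payoff in $Z$ minus her minimax value. We use the Lyapunov function of Harris (1998), weighted as in Sayin and Cetiner (2022). For the current mixed best responses $a^1,a^2$, put $g=(a^1)^\top Za^2-\mathrm{val}^1(Z)$. The envelope formula gives $\dot e^1=\varsigma(g-e^1)$ and $\dot e^2=-g-e^2$ almost everywhere. Thus the bounded function $V=e^1/\varsigma+e^2$ satisfies $\dot V\le-\min\{1,\varsigma\}V$. In either case $V=0$ at $\pi$, which proves the claim.

It remains to compute the equilibria of the limiting stage games.

**Battery.** With $\zeta=w^1_{\mathsf B,\mathsf B}$ and $X=\frac12w^1_{\mathsf B,\mathsf D}\in[0,C/2]$, the two payoff matrices are

$$\begin{pmatrix}\lambda\zeta&0\\X+1&X-C\end{pmatrix},\qquad\begin{pmatrix}\lambda z&0\\Y-1&Y+C\end{pmatrix}.$$

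Column 2 guarantees player 2 at least zero, so $z\ge-o(1)$. Also $\hat v^1(\mathsf B)\le\max\{\lambda\zeta,1+C/2\}+o(1)$, so $\zeta\le1+C/2+o(1)$. Every limiting game is therefore competitive, with $\mu=(C+1-\lambda\zeta)/(C+1+\lambda z)$.

Column 2 is the unique best response to row 2, and row 1 is the unique best response to column 2. So every equilibrium uses row 1. This gives $|\hat v^1(\mathsf B)|\le\lambda|\zeta|+o(1)$, and by contraction both sides are $o(1)$.

When $\zeta=0$, row 2 is the unique best response to column 1, so every equilibrium also uses column 2. Let $h$ be the probability of row 2. If $h>0$, both columns are used, and player 2's indifference gives $h=\lambda z/(\lambda z+C+1)$. If $h=0$, optimality of column 2 forces $z=0$, and the same formula holds. Player 2's payoff is $h(Y+C)$, which proves (7). By the agreement property, all pairs of filters of $\mathsf B$ equal $(0,z)+o(1)$.

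**Gates.** Let $q$ be the probability of column 1. Player 1's best $\phi$-row and best $\psi$-row pay

$$\epsilon F_j^++(1-\epsilon)\kappa_jq\qquad\text{and}\qquad\tfrac\epsilon{1-\epsilon}F_j^-+\kappa_jq.$$

These are equal at $q^*=\big(F_j-\frac\epsilon{1-\epsilon}F_j^-\big)/\kappa_j\in[1/8,7/8]$, and their common value there is exactly $F_j$.

Player 2's advantage of column 1 over column 2 is $z/2-(1-\epsilon)\kappa_j$ against every $\phi$-row and $-z/2-\kappa_j$ against every $\psi$-row. The game is competitive, with $\mu=\epsilon\kappa_j/(z+\epsilon\kappa_j)$.

If $q>q^*$ in equilibrium, player 1 uses only $\psi$-rows, which forces $q=0$. Hence $q\le q^*$. Her value increases with $q$, so (a) follows. If $z\ge2\kappa_j$ and $q<q^*$, she uses only $\phi$-rows, which forces $q=1$. Hence $q=q^*$, proving (b). If $z\le\kappa_j$, column 2 is strictly dominant, and the choice of $\epsilon$ gives (c). ∎

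## Appendix C. Proof of Lemma 3

Assume $\delta\le1$. Let $\Delta_j$ be player $j$'s expected advantage of insisting over her best alternative. Let $q$ be player 1's belief in column 1, and let $(h_1,h_2,h_3)$ be player 2's belief. By (5),

$$\begin{aligned}\Delta_1&=q(11+\theta x_{\mathsf D})-(1-q)m_2+o(1),\\ \Delta_2&=h_2(13+\theta y_{\mathsf P})+h_3-h_1m_1+o(1).\end{aligned}\tag{10}$$

In particular, against an opponent who does not insist, insisting is better by at least $1-o(1)$.

**(a)** Suppose mode $j$ is played at a visit in $I$. For either player, consider the advantage of her chosen action over an action outside that mode. It is affine in her belief and currently nonnegative.

Except for player 1 in mode 2, this advantage is at least $\delta/2$ against the action the opponent just played. After the update it is at least $\alpha\delta/2-O(\beta)>0$, where $\alpha,\beta$ are her current step sizes.

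For player 1 in mode 2, the advantage over row 1 is nonnegative at $q$ and less than $-1$ at $q=1$. Its slope in $q$ is thus at most $-1$. The update lowers $q$ by $\alpha q$, so the new advantage is at least $\alpha q-O(\beta)$. This is positive unless $q=o(1)$. In that case $m_2\ge\delta$ and (10) exclude row 1 directly. So mode $j$ is played at the next visit.

**(b)** Fix $\delta'>0$, and take a maximal block of consecutive visits in $I$ with $\Delta_j\ge\delta'$. Player $j$ insists throughout the block. So does her opponent, because mode $j$ is not played.

The opponent's belief approaches the insisting action exponentially in fast length. Since $m_j\ge\delta$, she cannot keep insisting beyond a bounded fast length. The block therefore has bounded fast length and takes time $o(1)$.

Unless the block is within $o(1)$ of an end of $I$, maximality gives $\Delta_j\le\delta'+o(1)$ at its first and last visits. During the block, player $j$'s belief moves monotonically along a line segment. By (10), $\Delta_j$ is within $o(1)$ of a fixed affine function on that segment. Hence $\Delta_j\le\delta'+o(1)$ throughout the block.

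As $\delta'$ is arbitrary, $\Delta_j\le o(1)$ away from the ends of $I$. By (10), this implies $m_{3-j}\ge-o(1)$. It also implies that player $j$'s value is within $o(1)$ of her best payoff from not insisting, which gives the two bounds. ∎

## Appendix D. Proof of Lemma 4

Fix a small $\delta>0$. Constants in $O(\delta)$ depend only on the game, and these terms absorb all $o(1)$ terms. By hypothesis, $m_2=(\theta x_{\mathsf P}-12)_+-\eta/2+o(1)$.

*Phase $j$* begins once mode $j$ is being played and the beliefs have come within $o(1)$ of the profile $(j,j)$. It ends when $m_j$ falls to $\delta$. By Lemma 3(a), the profile $(j,j)$ is played throughout. For $j=2$, this uses that $m_2\ge\delta$ makes row 2 strictly better than row 3. The path starts in phase 1. A *transition* is the interval between two phases.

Write $w^1=x$, $w^2=y$, $\sigma_1=1$ and $\sigma_2=-1$. Define

$$u^i=\sigma_i(w^i_{\mathsf P}-w^i_{\mathsf D}),\qquad
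\ell^i=\begin{cases}\frac12(w^i_{\mathsf P}+w^i_{\mathsf D})&\text{in phase 1},\\w^i_{\mathsf P}&\text{in phase 2},\end{cases}\qquad E=\frac{\ell^1}d+\ell^2.$$

We show by induction that the phases alternate, that each lasts at least $T_0$, that each transition lasts at most $3\delta/d$, and that every phase $j$ starts with

$$|u^1|,|u^2|\le13,\qquad\ell^j\le36,\qquad E\ge E_0.\tag{11}$$

The prepared filters satisfy (11).

**Equations within a phase.** The difference between the filters of $\mathsf P$ at $\mathsf P$ and at $\mathsf D$ grows by $O(\delta)$ in a transition. In a phase it contracts by a factor of at most $e^{-dT_0}$, up to $o(1)$. It is therefore $O(\delta)$ at all times. Up to $O(\delta)$, equations (5) and (6) give $\dot w^i_{\mathsf D}=d_i(\theta w^i_{\mathsf P}-w^i_{\mathsf D})$ and

$$\begin{array}{lll}
\text{phase 1:}&\dot u^i=d_i\big(12-(1+\theta)u^i\big),&\dot\ell^i=d_i\big(6\sigma_i-(1-\theta)\ell^i\big),\\[2pt]
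\text{phase 2:}&\dot u^i=d_i(-12-u^i),&\dot\ell^i=d_i\big(-12\sigma_i-(1-\theta)\ell^i\big).
\end{array}$$

**Length of a phase.** In phase $j$, the paying player's level $\ell^{3-j}$ starts at or above $dE_0-36=25T_0+36$. It decreases at a speed between $5d$ and $25$, so the phase ends. At the end, $m_j=\delta$, so the filter $y_{\mathsf D}$ or $x_{\mathsf P}$ in $m_j$ is at most $13$. The bound on $u^{3-j}$ then puts both of her filters $w_{\mathsf P},w_{\mathsf D}$ below $27$.

The phase thus lasts at least $T_0$. Since $25e^{-dT_0}\le1-d$, both $u^i$ end within $1-d+O(\delta)$ of their limit. This limit is $12/(1+\theta)\in[6,6.01]$ in phase 1 and $-12$ in phase 2.

**Loss within a phase.** Put $J=1/d-1$. The payments cancel in $E$, so $\dot E\ge-(1-\theta)E-O(\delta)$. If the phase ends with $E<E_0$, consider the last time at which $E=E_0$. The paying player's level is then at most $E_0+1$, so at most $E_0/d$ time remains. Hence the phase ends with

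$$E\ge E_0-(1-\theta)E_0^2/d-O(\delta)=E_0-J-O(\delta).\tag{12}$$

In particular, the receiving player's level exceeds $50$. So $m_{3-j}\ge1$ for the next $3\delta/d$ units of time.

**Transitions.** After phase 1, $u^2\ge5-O(\delta)$ and $|b\dot y_0|\le2/5+o(1)$. Therefore

$$\dot m_1=\theta(\theta y_{\mathsf P}-y_{\mathsf D})-b\dot y_0+O(\delta)\le-4.$$

Within time $\delta$ we have $m_1<-\delta$. By Lemma 3(b), mode 2 is played within time $2\delta$.

After phase 2, suppose mode 1 is not played for time $2\delta/d$. Lemma 3(b) gives $\hat v^1(\mathsf P)\le1+o(1)$, so $\dot x_{\mathsf P}\le-9d$. For $\delta<\eta/4$, this makes $m_2<-\delta$ by time $\delta/d$, contradicting Lemma 3(b). In both cases the beliefs settle within a further time $o(1)$.

**Gain at a switch.** The definition of $\ell^i$ changes with the phase. This changes $E$ by $\frac12(u^1/d-u^2)$ after phase 1, and by the negative of that expression after phase 2. In both cases the change is at least

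$$3J-\tfrac12(1/d+1)(1-d)-O(\delta)\ge2J-O(\delta).$$

By (12), the next phase starts with $E\ge E_0+J-O(\delta)$. For small $\delta$, all of (11) is restored, which completes the induction.

Finally, phase 1 always starts with $u^2\le0$. Throughout it, $u^2\le6.1$ and $y_{\mathsf D}\ge11.7$, so $y_{\mathsf P}\ge5.6$. In phase 2, $y_{\mathsf P}$ increases whenever it is below $6$. Thus $w^2_{\mathsf D,\mathsf P}\ge5.6-O(\delta)\ge5$ at all times before $t^*$. ∎

## Appendix E. Proof of Lemma 5

Start at a late time $t$, and let $t^*\le\infty$ be the first subsequent time at which $\hat v^1(\mathsf G_0)>\kappa_0/3$. Until $t^*$, the following steps occur in order. Each takes a time bounded in terms of $d$ alone, and each conclusion persists.

1. By (6), $x_0$ falls below $0.4\kappa_0$. Then $m_2\ge\eta/5$.
2. Mode 2 is played. Indeed, until it is, Lemma 3(b) gives $m_1\ge-o(1)$, and hence $\hat v^2(\mathsf P)\le\theta y_{\mathsf D}-12+o(1)$. The sum $\Sigma=w^2_{\mathsf D,\mathsf P}+y_{\mathsf D}$ lies in $[-1,2C+1]$ and satisfies $\dot\Sigma\le-12-(1-\theta)\Sigma+o(1)\le-11$. This can last only a bounded time. Mode 2 then persists by Lemma 3(a).
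3. Now $\hat v^1(\mathsf P)=(\theta x_{\mathsf P}-12)_++o(1)$, so $x_{\mathsf P}$ falls below $1$. Then $(3,2)$ is played, and $\hat v^i(\mathsf P)=o(1)$ for both players.
4. The filters of $\mathsf P$ and then of $\mathsf D$ decay exponentially, up to $o(1)$. Thus $Y$ falls below $1$.
5. By (7), $\dot z\le-(1-\lambda)z+o(1)$. Thus $z$ falls below $\kappa_0/2$.

Let $T$ be an integer exceeding the total of these time bounds by at least one. If $t+T\le t^*<\infty$, Lemma 2(c) gives $\hat v^1(\mathsf G_0)\le\kappa_0/8+o(1)$ at $t^*$, a contradiction. Under the hypothesis of the lemma we can therefore choose $t$ with $t^*=\infty$. The relative values $\hat v^i$ of $\mathsf P$, $\mathsf D$ and $\mathsf B$ then tend to zero.

Lemma 2(c) now applies to every gate. Up to $o(1)$, player 1's value at a gate is her largest entry in column 2. These maxima define a contraction of the gate values. By the contraction argument, applied around its fixed point, $\hat v^1(\mathsf G_j)$ tends to a limit $v^\circ(\mathsf G_j)$.

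Player 1 eventually uses only rows that are optimal against column 2 in the limit, and player 2's belief concentrates on those rows. Hence

$$|\hat v^2(\mathsf G_j)+v^\circ(\mathsf G_j)|\le\tfrac14\max_l|w^2_{\mathsf G_j,\mathsf G_l}+v^\circ(\mathsf G_l)|+o(1).$$

By contraction, $\hat v^2(\mathsf G_j)\to-v^\circ(\mathsf G_j)$. The relative values at the states $\mathsf N_j$ then also have opposite limits.

Given these relative values, the update targets of $(v^i(\mathsf O),v^i(\mathsf H))$ form a linear $\gamma$-contraction plus a convergent term. That term has opposite limits for the two players. So $v_k^i\to v_\infty^i$ at every state, with $v_\infty^1+v_\infty^2=0$.

By (2), $Q_k^i\to Q_\infty^i:=r^i+\gamma pv_\infty^i$, and $Q^1_\infty+Q^2_\infty=0$. Each player satisfies $v_\infty^i(s)\ge\mathrm{val}^i(Q^i_\infty(s))$. Both sides sum to zero over the players, so equality holds. Thus $Q_\infty^i$ solves (1). ∎

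## Appendix F. Proof of Lemma 6

We use finite alphabets coded by blocks of bits, and the machine halts on malformed data. Two stacks hold the tape of $\mathcal M$, one holds undo records, and one holds return addresses and saved states.

A *forward step* performs one step of $\mathcal M$ and pushes an undo record. It treats the marker $\#$ as the start of blank tape and leaves that marker in place. A *backward step* pops a record and reverses the step. Both take a bounded number of operations on any data.

The remaining two stacks $C_0,C_1$ are counters over $\{1,\#,\infty\}$. A counter has value $m$ if its top reads $1^m\#$, and value $\infty$ otherwise. To increment, push $1$. To decrement, remove a top $1$, or do nothing if the top is $\infty$.

A control bit $h$ flips at every call and return. An activation of the following procedure calls $C_h$ its *budget* and $C_{1-h}$ its *age*. Thus the caller's age is the callee's budget.

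> **SIM**
> 1. Save and reset the state of $\mathcal M$. Push $\#$ on the age counter and both tape stacks.
> 2. While the budget is positive: decrement the budget, step forward, call SIM, increment the age.
> 3. While the age is positive: decrement the age, call SIM, step backward, increment the budget.
> 4. Pop the three markers, restore the state of $\mathcal M$, and return.

If a forward step reaches rejection, the machine halts. If it reaches acceptance, the machine jumps to RESTART. This routine pushes a symbol on every stack, using $\infty$ on $C_0$, sets $h=0$, and goes to line 1.

Call an activation *fresh* if the run enters it at the start of line 1. A fresh activation with finite budget $m$ makes calls with budgets below $m$. By induction, it correctly simulates $m$ steps and returns with all stacks restored, unless a correct simulation accepts or rejects first. With infinite budget, all its calls have finite budgets, so it simulates until acceptance or rejection. If $\mathcal M$ accepts, the machine is therefore cyclic at RESTART.

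Suppose $\mathcal M$ rejects in $N$ steps and some run is infinite. Then all fresh activations in that run have budgets below $N$ and return, and the run never jumps to RESTART.

Consider any activation in progress, even one with arbitrary data. The budgets of its successive calls increase strictly in line 2 and decrease strictly in line 3. They are all below $N$, so the activation returns. The run thus resumes an infinite sequence of ancestors recorded in the initial stack contents.

Let $a_r$ be the budget of the returning activation at the $r$-th such return. This is the age of the resumed activation. If $a_r\ge1$, that activation makes a call with budget at least $a_r-1$, so $a_r\le N$. Whether it resumes in line 2 or line 3, it increments its own budget at least $a_r+1$ times after last decrementing it. Hence $a_{r+1}\ge a_r+1$ for every $r$, a contradiction. ∎

## Appendix G. Proof of Lemma 7

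The ten coordinates are a planar clock $\vartheta$, two control registers $g,g'$, and six stack registers $\mu_l$.

**Clock.** Let $\mathcal A=\{20\le|\vartheta|_2\le22\}$. Fix a planar PL field with three properties:

- It points strictly into $\mathcal A$ on the boundary of $\mathcal A$.
- It has positive clockwise angular velocity on $\{18\le|\vartheta|_2\le24\}$.
- It has $\dot\vartheta_1=1$ on the part of that larger annulus where $|\vartheta_1|\le4$ and $\vartheta_2>0$.

To obtain one, start from $(\vartheta_2,-\vartheta_1)+\frac1{10}(21-|\vartheta|_2)\vartheta$. Multiply by a positive smooth function that makes the first component equal to one near the indicated part. Then interpolate rational approximations on a fine rational triangulation. This field does not depend on the machine.

Define two consecutive pulses

$$\tau_1=\min\{\vartheta_1,\,1-\vartheta_1,\,\vartheta_2\}_+,\qquad\tau_2=\min\{\vartheta_1-1,\,2-\vartheta_1,\,\vartheta_2\}_+.$$

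In each revolution, each pulse lasts one time unit and has the symmetric shape $\min\{t,1-t\}$. A *checkpoint* is a time at which $\vartheta_1=-1$ and $\vartheta_2>0$.

**Registers.** Write bits as $\pm1$. A push instruction has one transition, and a pop instruction has one for each bit. Let $\sigma_e$ be the bit of transition $e$. Code the instructions by distinct numbers in $\{2,4,\dots,2N\}$, and code the transitions likewise. Put $L=64(N+1)$.

PL functions can take prescribed rational constant values on disjoint compact rational boxes. Choose them as follows.

- Suppose $g$ is within $3/4$ of the code of a non-halting instruction and all $|\mu_l|\in[1/4,3]$. Then $\mathrm{next}(g,\mu)$ is the code of the transition taken when the top bits are the signs of the $\mu_l$.
- Suppose $g'$ is within $1/4$ of the code of a transition $e'$. Then $\mathrm{dest}(g')$ is the code of its destination, and $\mathrm{on}_e(g')=\mathbb I_{\{e=e'\}}$. Everywhere, $0\le\mathrm{on}_e\le1$.

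The field on the registers is

$$\dot g'=L[\mathrm{next}(g,\mu)-g']_{\tau_1},\qquad\dot g=L[\mathrm{dest}(g')-g]_{\tau_2},\qquad\dot\mu_l=\sum_e\pm L[\sigma_e-\mu_l]_{\min\{\tau_2,\mathrm{on}_e(g')\}}.$$

The sum is over transitions on stack $l$, with plus for pushes and minus for pops.

In the middle half of a pulse, a register driven toward a fixed target moves at speed at least $L/8$ until it is within $1/8$. One pulse thus brings it within $1/8$ from any distance up to $L/16$. So the first pulse selects a transition and the second executes it.

Pushing $\sigma$ applies a homeomorphism $\Psi_\sigma$ that sends $[-3,3]$ to within $1/8$ of $\sigma$. Popping $\sigma$ applies the negated field. Because the pulse is symmetric in time, the resulting map is exactly $\Psi_\sigma^{-1}$.

**Region.** Let $U=[0,2N+2]^2\times[-2,2]^6$. Let $U_0\subset U$ consist of the points where $g$ is within $1/2$ of the code of a non-halting instruction and all $|\mu_l|\ge1/2$. Choose a planar region $\mathcal A'$ with $\mathcal A\subset\mathcal A'\subset\{19\le|\vartheta|_2\le23\}$. With $Z=\{-2<\vartheta_1<0,\ \vartheta_2>0\}$, set

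$$K=\big((\mathcal A'\setminus Z)\times U\big)\cup\big(\mathcal A'\times U_0\big).$$

**Mortal case.** A solution that stays in $K^{1/4}$ has infinitely many checkpoints. At each one, its registers are within $1/4$ of $U_0$. It therefore executes an infinite sequence of consecutive transitions.

Match pushes and pops on each stack as brackets. By induction on the nesting, a matched pop sees exactly the register value produced by its push. It therefore reads the pushed bit and restores the earlier value. The bits read by unmatched pops define initial stack contents. We obtain an infinite run, so the machine is not mortal.

**Cyclic case.** Let $\mathcal R$ be the compact set of checkpoint configurations with $\vartheta\in\mathcal A$, with $g$ within $1/4$ of the code of the returning instruction, with $g'$ within $1/4$ of some transition code, and with every $\mu_l$ within $1/4$ of $\pm1$.

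An exact solution from $\mathcal R$ executes the cycle in bounded time, and all its pops are matched. Its registers stay at least $1/4$ inside $U$, and at least $1/4$ inside $U_0$ while the clock is in $Z$. At the end, every register is within $1/8$ of the required code, because every stack has a newly pushed top bit.

For small $\delta$, the annulus $\mathcal A$ is forward invariant under $\delta$-solutions. By Grönwall's inequality and the transversal crossing of checkpoints, every $\delta$-solution from $\mathcal R$ stays in $K$ for one cycle and returns to $\mathcal R$. By induction it stays in $K$ forever, so every point of $\mathcal R$ is trapped. ∎
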